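# On the First Newton Step in Barrier Methods for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nondegenerate nonlinear programs with a linear objective, Jarre and Wright showed that the first Newton direction after a reduction of the barrier parameter points asymptotically at the next barrier minimizer. We prove this for every bounded central path with bounded multiplier estimates and uniformly positive definite barrier Hessians. No constraint qualification or strict complementarity is assumed, and the iterate need only be close to the path in the norm of the barrier Hessian. If the parameter is multiplied by $\theta$, the asymptotically correct step length is either $\theta$ or $2\theta/(1+\sqrt\theta)$, depending on the path. In the second case, the distance to the path must be small compared with $1-\theta$. In particular, the centrality condition of Jarre and Wright can be weakened as they conjectured. In the first case, we weaken it much further when the active constraints have constant rank or the constraints are analytic. Examples show that neither the multiplier bound nor the Hessian bound can be omitted.

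## 1 Introduction

Our subject is the logarithmic barrier method for the problem

$$\min\ g^Tx\qquad\text{subject to}\qquad c(x)\ge0, \tag{1}$$

where $g\neq0$ and $c:\mathbb R^n\to\mathbb R^m$ is of class $C^3$. The method follows a path of local minimizers $x(\mu)$ of

$$P(x;\mu)=g^Tx-\mu\sum_{i=1}^m\ln c_i(x)$$

as $\mu\downarrow0$ (see Fiacco and McCormick [3]). Given an approximation $x$ to $x(\mu)$, it chooses $\mu_+=\theta\mu$ with $\theta\in(0,1]$ and computes

$$p=-\nabla_{xx}P(x;\mu_+)^{-1}\nabla_xP(x;\mu_+). \tag{2}$$

M. Wright [11] explained why the full step $p$ tends to be infeasible. Jarre and Wright [5, Theorem 3.2] showed that the direction is nevertheless accurate when the objective is linear. They assume linearly independent active gradients, strict complementarity, and second-order sufficiency. Writing $w=\nabla_xP(x;\mu)/\mu$, they prove that the conditions

$$\|w\|=o(\mu^{-1/2}),\qquad \theta\le\theta_0<1 \tag{3}$$

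imply

$$x+\theta p-x(\mu_+)=o(\|x-x(\mu_+)\|). \tag{4}$$

They also conjecture that the condition on $w$ can be weakened by using the norm of the inverse barrier Hessian. (A revised version of [5] appeared as [13]; our comparisons refer to [5].)

In the nondegenerate setting, S. Wright [12] went on to prove superlinear convergence of the primal method. Wright and Orban [14] described the exact minimizers $x(\mu)$ under the Mangasarian–Fromovitz constraint qualification (MFCQ) and second-order sufficiency, with and without strict complementarity. Ralph and Wright [10] analyzed a primal-dual method with dependent constraints. We know of no earlier extension of (4) to degenerate nonlinear programs.

We call a central path *regular* if it is bounded, its multiplier estimates are bounded, and its barrier Hessians are uniformly positive definite. Let $\delta$ be the distance from $x$ to $x(\mu)$ in the norm of the Hessian of $P/\mu$. For regular paths and small $\mu$, we prove the following.

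1. The path is of one of two types (Theorem 3.2). For type I and small $\delta$, the step $\theta p$ has relative error $O(\delta+\mu)$, uniformly in $\theta\in(0,1]$. For type II and $\delta$ small compared with $1-\theta$, the step $2\theta p/(1+\sqrt\theta)$ has relative error $O(\delta+\sqrt\mu)$. The conjecture of [5] follows (Corollary 3.3).

2. For type I, if the active Jacobian has constant rank, then (4) holds near the limit point as soon as $\|w\|=o(\mu^{-1})$ (Theorem 3.4). This covers every problem admitted in [5], and the condition is sharp.

3. For type I with analytic constraints, (4) holds whenever the iterate and its multiplier estimate have the same limits as those of the path, however slowly they converge (Theorem 3.4). This is false for $C^\infty$ constraints.

- **Example:** The second step length already occurs for

$$\min\ x_1\quad\text{subject to}\quad x_1-\tfrac12x_2^2\ge0,\quad x_2\ge0, \tag{5}$$

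where strict complementarity fails. Here $x(\mu)=(\frac32\mu,\sqrt\mu)$, and at $x=x(\mu)$ we find

$$\theta p=-\begin{bmatrix}\frac32(1-\theta)\mu\\ \frac12(1-\theta)\sqrt\mu\end{bmatrix},\qquad x(\mu_+)-x=-\begin{bmatrix}\frac32(1-\theta)\mu\\ (1-\sqrt\theta)\sqrt\mu\end{bmatrix}.$$

The second components dominate. For fixed $\theta<1$, the two vectors become parallel, but their lengths differ by the factor $2/(1+\sqrt\theta)$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $t=\sqrt\mu$. We write $a=\Theta(b)$ if $a=O(b)$ and $b=O(a)$. Implied constants do not depend on $x$, $\mu$, or $\theta$. In arguments about a sequence, we omit its index and allow constants to depend on the sequence.

## 2 Assumptions and Properties of the Central Path

For $c(x)>0$, set $\lambda_i=\mu/c_i(x)$ and $\Lambda=\operatorname{diag}(\lambda)$. Let $A(x)$ have columns $\nabla c_i(x)$, and let $W(x,\lambda)=-\sum_i\lambda_i\nabla^2c_i(x)$ be the Hessian of the Lagrangian. The gradient and Hessian of $P(\cdot;\mu)$ are

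$$r=\mu w=g-A(x)\lambda,\qquad K=W(x,\lambda)+\mu^{-1}A(x)\Lambda^2A(x)^T. \tag{6}$$

Because the objective is linear, $\nabla_{xx}P(x;\mu_+)=\theta K$. The step $d=\theta p$ therefore satisfies

$$Kd=-(g-\theta A(x)\lambda)=-(1-\theta)g-\theta r. \tag{7}$$

A *regular path* is a bounded continuous curve $x(\mu)$, $0<\mu\le\mu_0$, of strictly feasible stationary points of $P(\cdot;\mu)$ whose values $\lambda(\mu)$ and $K(\mu)$ satisfy:

**(R1)** $\lambda(\mu)$ is bounded;

**(R2)** $K(\mu)\succeq\kappa I$ for some fixed $\kappa>0$.

We identify paths that agree for small $\mu$. Our two measures of centrality are

$$\delta=\big[(x-x(\mu))^TK(\mu)(x-x(\mu))/\mu\big]^{1/2},\qquad \nu=\big[\mu\,w^TK^{-1}w\big]^{1/2}.$$

The second, defined when $K\succ0$, is the Newton decrement of Nesterov and Nemirovskii [9].

Under MFCQ and second-order sufficiency, the limiting behavior of $x(\mu)$ is described in [14]. The role of $\sqrt\mu$ in the absence of strict complementarity goes back at least to Jittorntrum and Osborne [6]. We need such information under (R1) and (R2), together with estimates off the path, so we derive it here.

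**Lemma 2.1** *A regular path converges to a Karush–Kuhn–Tucker (KKT) point $x^*$ of (1), and $x(\mu)-x^*=O(\sqrt\mu)$.*

*Proof.* By the implicit function theorem, the path is differentiable and

$$v:=\mu x'(\mu)=K(\mu)^{-1}g. \tag{8}$$

Along the path $W$ is bounded, so (6) and (R2) give $\|\Lambda A^Tv\|^2=O(\mu\,v^TKv)$. Hence

$$v^TKv=g^Tv=\lambda^TA^Tv\le\sqrt m\,\|\Lambda A^Tv\|=O\big((\mu\,v^TKv)^{1/2}\big).$$

Thus $\kappa\|v\|^2\le v^TKv=O(\mu)$, and $x'(\mu)=O(\mu^{-1/2})$. Integration gives the limit and the rate. Every cluster point of $\lambda(\mu)$ is a Lagrange multiplier at $x^*$. ∎

From now on we translate the KKT point $x^*$ to the origin, and put $a_i=\nabla c_i(0)$ and $Q_i=\nabla^2c_i(0)$. Let $\mathcal B$ be the set of indices at which some Lagrange multiplier is positive, $\mathcal D$ the remaining active indices, and $\mathcal N$ the inactive ones. The set $\mathcal B$ is nonempty since $g\ne0$. We call a multiplier *maximal* if its support is $\mathcal B$; such multipliers exist by convexity. Strict complementarity means $\mathcal D=\emptyset$. MFCQ means that some $h$ has $a_i^Th>0$ for all active $i$.

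Let $U=\operatorname{span}\{a_i:i\in\mathcal B\}$ and $V=U^\perp$, with orthogonal projections $\Pi_U$ and $\Pi_V$. Note that $g\in U$. For $\xi=y+z$ with $y\in U$ and $z\in V$, define

$$T_t\xi=t^2y+tz,\qquad \gamma_i(\xi,t)=c_i(T_t\xi)/t^{k_i},$$

where $k_i=2,1,0$ for $i$ in $\mathcal B,\mathcal D,\mathcal N$, respectively. For $t=0$, set

$$\gamma_i(\xi,0)=\begin{cases}a_i^Ty+\frac12z^TQ_iz,&i\in\mathcal B,\\ a_i^Tz,&i\in\mathcal D,\\ c_i(0),&i\in\mathcal N.\end{cases}$$

The remainder of the quadratic Taylor expansion of $c_i$ has $j$th derivative $O(\|x\|^{3-j})$ for $0\le j\le3$, and $\|T_t\|\le t$ for $t\le1$. Consequently, on bounded sets, $\gamma_i(\cdot,t)-\gamma_i(\cdot,0)$ and its first three derivatives are $O(t)$. Now put

$$\Phi_t(\xi)=g^Ty-\sum_{i=1}^m\ln\gamma_i(\xi,t),\qquad\Omega=\{\xi:\gamma_i(\xi,0)>0\text{ for all }i\}.$$

Then $\Phi_t-\Phi_0=O(t)$ in the $C^3$ norm on compact subsets of $\Omega$. For $t>0$ and $x=T_t\xi$, the values $\Phi_t(\xi)$ and $P(x;\mu)/\mu$ differ by a term independent of $\xi$, so

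$$\nabla\Phi_t(\xi)=T_tw,\qquad\nabla^2\Phi_t(\xi)=T_tKT_t/\mu. \tag{9}$$

**Lemma 2.2** *Consider a sequence with $c(x)>0$, $\mu\to0$, and $x=O(t)$. Suppose there are bounded vectors $\hat\lambda$ with*

$$\mu/2\le\hat\lambda_ic_i(x)\le2\mu\quad\text{for all }i,\qquad g-A(x)\hat\lambda=O(t). \tag{10}$$

*Then $\xi=T_t^{-1}x$ is bounded, and its cluster points lie in $\Omega$.*

*Proof.* For active $i$ we have $\nabla c_i(x)^Tx=c_i(x)+O(\mu)$, and for inactive $i$ we have $\hat\lambda_i=O(\mu)$. So (10) gives $g^Tx=O(\mu)$. For a maximal multiplier $\pi$, this reads $\sum_{\mathcal B}\pi_ia_i^Tx=O(\mu)$. Feasibility bounds each $a_i^Tx$, $i\in\mathcal B$, below by $-O(\mu)$. Hence each of them is $O(\mu)$, and $\xi$ is bounded.

For $i\in\mathcal B$, the value $\gamma_i(\xi,t)\ge1/(2\hat\lambda_i)$ is bounded away from zero. The vector $\hat\lambda$ satisfies the linear system that defines the multipliers at $0$ with residual $O(t)$. By Hoffman's bound [4], it lies within $O(t)$ of a multiplier. For $i\in\mathcal D$ we thus have $\hat\lambda_i=O(t)$, so $\gamma_i(\xi,t)\ge t/(2\hat\lambda_i)$ is also bounded away from zero. ∎

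**Theorem 2.3** *The regular paths converging to $0$ correspond one-to-one to the points $\xi^*=y^*+z^*\in\Omega$ with $\nabla\Phi_0(\xi^*)=0$ and $\nabla^2\Phi_0(\xi^*)\succ0$, through the relation*

$$\xi(t):=T_t^{-1}x(\mu)=\xi^*+O(t). \tag{11}$$

*Proof.* Given such a point $\xi^*$, the functions $\Phi_t$ are uniformly strongly convex on a fixed ball about $\xi^*$ for small $t$, and $\nabla\Phi_t(\xi^*)=O(t)$. Each therefore has exactly one stationary point $\xi(t)$ in the ball. This point is continuous in $t$ and satisfies (11). The curve $T_t\xi(t)$ satisfies (R1) because $\lambda_i=t^{2-k_i}/\gamma_i$. It satisfies (R2) by (9) and $\|T_t\|\le t$.

Conversely, take a regular path. By Lemmas 2.1 and 2.2, $\xi(t)$ is bounded and each cluster point is a stationary point of $\Phi_0$ in $\Omega$. At such a point, (9) and (R2) give

$$\eta^T\nabla^2\Phi_0\,\eta\ge\kappa\|\Pi_V\eta\|^2.$$

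For nonzero $\eta\in U$, the left side equals $\sum_{\mathcal B}(a_i^T\eta/\gamma_i)^2>0$. So the Hessian is positive definite, and the cluster points are isolated. The cluster set of a bounded continuous curve is connected, so it is a single point. The first paragraph now applies. ∎

We say the path has **type I** if $z^*=0$ and **type II** otherwise. For either type, if $\delta$ and $\mu$ are small, then (9) and (11) show that $c(x)>0$, $K\succ0$, and

$$\|\xi-\xi(t)\|=\Theta(\delta),\qquad \nu=\Theta(\delta)=\Theta\big(\mu\|\Pi_Uw\|+\sqrt\mu\,\|\Pi_Vw\|\big). \tag{12}$$

**Lemma 2.4** *For a path of type I, MFCQ and strict complementarity hold. Define $\lambda_i^*=1/a_i^Ty^*$ for $i\in\mathcal B$ and $\lambda_i^*=0$ otherwise. Then $\lambda^*$ is a multiplier, $W^*=W(0,\lambda^*)$ is positive definite on $V$, and*

$$x(\mu)=O(\mu),\qquad\lambda(\mu)=\lambda^*+O(\mu). \tag{13}$$

*Proof.* Since $y^*\in\Omega$, we have $\mathcal D=\emptyset$ and $a_i^Ty^*>0$ on $\mathcal B$. The point $y^*$ is stationary for

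$$\psi(y)=g^Ty-\sum_{i\in\mathcal B}\ln a_i^Ty,\qquad y\in U,$$

so $\lambda^*$ is a multiplier. The quadratic forms of $\nabla^2\Phi_0(y^*)$ and $W^*$ agree on $V$. Equation (11) gives $x(\mu)=O(\mu)$.

For $y=\Pi_Ux(\mu)/\mu$ and $i\in\mathcal B$, we then have $1/\lambda_i(\mu)=a_i^Ty+O(\mu)$. Hence $r=0$ implies $\nabla\psi(y)=O(\mu)$. Since $\psi$ is strongly convex on bounded convex subsets of its domain, $y=y^*+O(\mu)$, and (13) follows. ∎

We next relate regularity to familiar conditions. Let $\mathcal C=\{z\in V:a_i^Tz\ge0,\ i\in\mathcal D\}$ be the critical cone, and consider the following assumption on the KKT point $0$.

**(S)** MFCQ holds, and for every maximal multiplier $\pi$, the form $z^TW(0,\pi)z$ is nonnegative on $V$ and positive on $\mathcal C\setminus\{0\}$.

Under strict complementarity we have $\mathcal C=V$, so (S) follows from MFCQ and second-order sufficiency for all multipliers. In particular, it holds in the setting of [5].

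Condition (S) also holds, with or without strict complementarity, if the $c_i$ are concave, there is a strictly feasible point, and $g^Tx\ge\epsilon\|x\|^2$ for some $\epsilon>0$ and all feasible $x$ near $0$. To see this, apply the second-order necessary condition [2] to the objective $g^Tx-\epsilon\|x\|^2$. For each nonzero $z\in\mathcal C$, it gives a multiplier $\pi$ with $z^TW(0,\pi)z>0$. Since every $Q_i\preceq0$, the same inequality holds for all maximal multipliers.

Regular paths can also exist without MFCQ. An example is $x(\mu)=(2\mu,\sqrt{3\mu/2})$ for the problem of minimizing $x_1$ subject to $x_2^2\le x_1\le2x_2^2$.

**Theorem 2.5** *Assume (S).*

*(i) Exactly one regular path converges to $0$. It has type I if and only if strict complementarity holds.*

*(ii) Consider a sequence with $c(x)>0$, $x\to0$, and $\mu\to0$. If $K\succ0$ and $\nu\to0$, or if $\|w\|=o(\mu^{-1/2})$, then $\delta\to0$.*

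*Proof.* (i) The linear program $\min\{g^Th:a_i^Th\ge0,\ i\in\mathcal B\cup\mathcal D\}$ has a strictly complementary solution. This gives $z\in V$ with $a_i^Tz>0$ on $\mathcal D$. Adding a large multiple of the $U$-component of an MFCQ vector, we obtain a point of $\Omega$.

For any maximal multiplier $\pi$ we have, up to an additive constant,

$$\Phi_0(\xi)=\sum_{i\in\mathcal B}(\pi_i\gamma_i-\ln\gamma_i)+\chi(z),\qquad \chi(z)=\tfrac12z^TW(0,\pi)z-\sum_{i\in\mathcal D}\ln a_i^Tz. \tag{14}$$

By (S), $\chi$ has a positive definite Hessian and compact sublevel sets. The vector $y$ is a smooth function of $z$ and $(\gamma_i)_{i\in\mathcal B}$. So $\Phi_0$ has compact sublevel sets in $\Omega$, and a stationary point exists.

At any stationary point, stationarity in $y$ shows that $\pi_i=1/\gamma_i$, $i\in\mathcal B$, defines a maximal multiplier. Use this $\pi$ in (14). Each term of the sum over $\mathcal B$ is then at its unique, nondegenerate minimum. Hence $\nabla\chi(z)=0$, and the same is true of $\chi$. Thus the point is the unique global minimizer of $\Phi_0$, and its Hessian is positive definite. Theorem 2.3 gives existence and uniqueness of the path. If $\mathcal D=\emptyset$, the minimizer of $\chi$ is $0$, so the path has type I. The converse is in Lemma 2.4.

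(ii) Suppose first that $K\succ0$ and $\nu\to0$. By the Cauchy–Schwarz inequality and (6), there is a constant $C$ such that

$$|r^Th|\le\nu\big(\|\Lambda A^Th\|^2+C\mu\|\lambda\|\,\|h\|^2\big)^{1/2}\quad\text{for all }h. \tag{15}$$

For a fixed MFCQ vector $h$, we have $-r^Th\ge C_1\|\lambda\|-C_2$ with $C_1>0$, while the right side of (15) is $o(\|\lambda\|+1)$. So $\lambda$ is bounded. Inequality (15) now says that the linear functional $(\Lambda A^Th,th)\mapsto r^Th$ has norm $o(1)$. Therefore $r=A\Lambda u+tu'$ with $u,u'\to0$, and $\hat\lambda=\lambda+\Lambda u$ satisfies (10).

If instead $\|w\|=o(\mu^{-1/2})$, then $r=o(t)$. The MFCQ vector again bounds $\lambda$, and $\hat\lambda=\lambda$ satisfies (10).

We claim that $x=O(t)$ in both cases. Otherwise, along a subsequence, $t=o(\|x\|)$, $x/\|x\|\to h$, and $\hat\lambda$ tends to a multiplier $\lambda^0$. For active $i$,

$$\nabla c_i(x)^Tx=c_i(x)+\tfrac12x^TQ_ix+O(\|x\|^3).$$

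So (10) gives $g^Tx=-\frac12x^TW(0,\lambda^0)x+o(\|x\|^2)$. For a maximal multiplier $\pi$, Taylor's theorem gives $g^Tx=\pi^Tc(x)+\frac12x^TW(0,\pi)x+o(\|x\|^2)$. Subtracting,

$$\pi^Tc(x)+x^TW\big(0,\tfrac12(\pi+\lambda^0)\big)x=o(\|x\|^2).$$

Thus $c_i(x)=O(\|x\|^2)$ on $\mathcal B$, which with feasibility gives $h\in\mathcal C$. Moreover $h^TW(0,\frac12(\pi+\lambda^0))h\le0$. Since $\frac12(\pi+\lambda^0)$ is maximal, this contradicts (S).

By Lemma 2.2, $\xi$ eventually stays in a compact subset of $\Omega$, where $\nabla^2\Phi_t$ is bounded. Since $\nu^2=\nabla\Phi_t^T(\nabla^2\Phi_t)^{-1}\nabla\Phi_t$ and $\nabla\Phi_t=T_tw$, either hypothesis gives $\nabla\Phi_t(\xi)\to0$. By the proof of (i), $\xi\to\xi^*$. Hence $\delta\to0$. ∎

## 3 Limiting Accuracy of the Newton Directions

Fix a regular path, and let $s=x(\mu_+)-x$ be the displacement we wish to approximate. We begin with an estimate that holds for both types when $\delta$ and $\mu$ are small. Since $T_tg=\mu g$, equations (7) and (9) give

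$$T_t^{-1}d=-\nabla^2\Phi_t(\xi)^{-1}\big[(1-\theta)g+\theta\nabla\Phi_t(\xi)\big]. \tag{16}$$

The function $\Phi_0$ has the scaling property

$$\Phi_0(T_\tau\xi)=\Phi_0(\xi)+(\tau^2-1)g^T\xi-(2|\mathcal B|+|\mathcal D|)\ln\tau,\qquad\tau>0.$$

Differentiate with respect to $\tau$ at $\tau=1$. Evaluating the resulting identity and its gradient at $\xi^*$, we get

$$g^Ty^*=|\mathcal B|+\tfrac12|\mathcal D|,\qquad\nabla^2\Phi_0(\xi^*)(y^*+\tfrac12z^*)=g. \tag{17}$$

We also have $\nabla^2\Phi_t(\xi)=\nabla^2\Phi_0(\xi^*)+O(\delta+t)$ and $\nabla\Phi_t(\xi)=\nabla^2\Phi_t(\xi)(\xi-\xi(t))+O(\delta^2)$. Substitution in (16) yields

$$T_t^{-1}d=-(\xi-\xi(t))-(1-\theta)(y^*+\tfrac12z^*)+O(E),\qquad E=\delta^2+(1-\theta)(\delta+t). \tag{18}$$

In the same way,

$$K^{-1}g=T_t\nabla^2\Phi_t(\xi)^{-1}g=\tfrac12tz^*+O(t(\delta+t)). \tag{19}$$

Suppose the path has type II. By (8) and (19), $x'(\mu)=z^*/(2\sqrt\mu)+O(1)$. Integrating from $\mu_+$ to $\mu$ gives

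$$s=-(x-x(\mu))-(1-\sqrt\theta)\,tz^*+O((1-\theta)t^2). \tag{20}$$

Put $\beta=2/(1+\sqrt\theta)$. Then $\beta(1-\theta)/2=1-\sqrt\theta$ and $0\le\beta-1\le1-\theta$. Multiply (18) by $\beta T_t$ and subtract (20). Since $x-x(\mu)=O(t\delta)$, the result is $\beta d-s=O(tE)$.

If $\delta\le\epsilon(1-\theta)$ and $\mu\le\epsilon$ for a small enough $\epsilon$, the middle term of (20) dominates, so $\|s\|\ge\frac14(1-\theta)t\|z^*\|$. In addition, $E=O((1-\theta)(\delta+t))$. Hence

$$\beta d-s=O\big((\delta+t)\|s\|\big). \tag{21}$$

For type I, estimate (18) is too crude, because $s$ can be much shorter than $tE$. We use instead a primal-dual reading of the step, as in [5], but without inverting the primal-dual Jacobian, which may now be singular in the limit.

Let $\bar A(x)$, $\bar c$, and $\bar\Lambda$ denote the parts of $A(x)$, $c$, and $\Lambda$ indexed by $\mathcal B$. Let $q=\dim U$, and let $\sigma$ be the $(q+1)$st largest singular value of $\bar A(x)$, or zero if there is none. Since $\bar A(0)$ has rank $q$, we have $\sigma=O(\|x\|)$. Finally, set

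$$\omega=\|x\|+\|\lambda-\lambda^*\|+\mu,\qquad M=\bar A(x)\bar\Lambda^2/\mu,\qquad\rho=c(x+s)-c(x)-A(x)^Ts.$$

**Lemma 3.1** *Let the path have type I, let $c(x)>0$, and let $\omega$ be sufficiently small. Then $K\succ0$ and, uniformly for $\theta\in(0,1]$,*

$$K^{-1}=O(1),\qquad K^{-1}M\bar A^T=O(1),\qquad K^{-1}M=O(1+\sigma/\mu), \tag{22}$$

$$d-s=K^{-1}M\rho_{\mathcal B}+O(\omega\|s\|). \tag{23}$$

*In particular,*

$$d-s=O\big((\omega+\sigma\|s\|/\mu)\,\|s\|\big). \tag{24}$$

*Proof.* Write $K=G+M\bar A^T$, where $G=W^*+O(\omega)$. Since $W^*$ is positive definite on $V=\ker\bar A(0)^T$, there is an $R>0$ with $W^*+R\bar A(0)\bar A(0)^T\succ0$. For small $\omega$ we have $K\succeq G+R\bar A\bar A^T$, and the right side is uniformly positive definite. This proves the first bound in (22). The second follows from $K^{-1}M\bar A^T=I-K^{-1}G$.

For the third, let $J=\bar\Lambda\bar A^T$. Its $q$ largest singular values are bounded away from zero, and the others are $O(\sigma)$. Given a unit vector $v$, the singular value decomposition yields $\bar\Lambda v=Jh+v'$ with $h=O(1)$ and $J^Tv'=O(\sigma)$. Then $Mv=M\bar A^Th+J^Tv'/\mu$, and the first two bounds apply.

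Now put $\lambda^+=\lambda(\mu_+)$ and $c^+=c(x(\mu_+))$. By (13), both $s$ and $\lambda-\lambda^+$ are $O(\omega)$. Expanding $g=A(x+s)\lambda^+$ about $x$ gives

$$g=A(x)\lambda^+-W(x,\lambda^+)s+O(\|s\|^2).$$

Also, $\lambda_i^+c_i^+=\theta\lambda_ic_i$ implies $c_i(\lambda_i^+-\theta\lambda_i)=-\lambda_i^+(c_i^+-c_i)$. Inserting these two relations in (7), we obtain

$$K(s-d)=W(x,\lambda-\lambda^+)s+\sum_{i=1}^m\frac{(\lambda_i-\lambda_i^+)(c_i^+-c_i)-\lambda_i\rho_i}{c_i}\,\nabla c_i(x)+O(\|s\|^2).$$

The first term, the last term, and the summands with $i\in\mathcal N$ are $O(\omega\|s\|)$. The summands with $i\in\mathcal B$ add up to $M(b-\rho_{\mathcal B})$, where

$$b_i=(1-\lambda_i^+/\lambda_i)(c_i^+-c_i)=O\big(\omega\min\{\mu,\|s\|\}\big).$$

Because $\sigma=O(\|x\|)=O(\|s\|+\mu)$, the third bound in (22) gives $K^{-1}Mb=O(\omega\|s\|)$. This proves (23), and (24) follows from $\rho=O(\|s\|^2)$. ∎

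To apply the lemma, let $\delta$ and $\mu$ be small. By (12) and (13), each of $x$, $s$, and $\sigma$ is $O(t\delta+\mu)$. For $i\in\mathcal B$ we have $\lambda_i=1/\gamma_i(\xi,t)=\lambda_i(\mu)+O(\delta)$. Hence $\omega=O(\delta+\mu)$ and $\sigma\|s\|/\mu=O(\delta^2+\mu)$. Together with (21) and (24), these estimates prove our main theorem.

**Theorem 3.2** *For every regular path of (1) there are $\epsilon,C>0$ with the following property. Let $0<\mu_+\le\mu\le\epsilon$, $\theta=\mu_+/\mu$, and $\delta\le\epsilon$. Then $x$ is strictly feasible and the Newton direction (2) is well defined.*

*(i) If the path has type I, then*

$$\|x+\theta p-x(\mu_+)\|\le C(\delta+\mu)\,\|x-x(\mu_+)\|.$$

*(ii) If the path has type II and $\delta\le\epsilon(1-\theta)$, then*

$$\Big\|x+\frac{2\theta}{1+\sqrt\theta}\,p-x(\mu_+)\Big\|\le C(\delta+\sqrt\mu)\,\|x-x(\mu_+)\|.$$

The type can be read off at the current iterate. By (12) and (19), for small $\delta$ and $\mu$, the path has type II exactly when $\|K^{-1}g\|^2>\mu(\nu+\sqrt\mu)$.

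Combining Theorems 2.5 and 3.2 gives a statement in terms of $w$.

**Corollary 3.3** *Assume (S), and consider a sequence with $c(x)>0$, $x\to x^*$, and $\mu\to0$. Suppose that $K\succ0$ and*

$$(w^TK^{-1}w)^{1/2}=o(\mu^{-1/2}). \tag{25}$$

*If strict complementarity holds, then (4) holds uniformly for $\theta\in(0,1]$. Otherwise, for each $\theta_0<1$, (4) holds uniformly for $\theta\in(0,\theta_0]$ with the step length $\theta$ replaced by $2\theta/(1+\sqrt\theta)$.*

By Theorem 2.5(ii) and (12), the condition on $w$ in (3) implies $K\succ0$ and (25). The converse fails, since (25) allows $\Pi_Uw$ to have any size $o(\mu^{-1})$. The corollary thus contains Theorem 3.2 of [5] and proves the conjecture made there.

Condition (25) still confines $x$ to a distance $o(\sqrt\mu)$ from $x(\mu)$. The next result removes this restriction for two classes of problems.

**Theorem 3.4** *Let the path be regular of type I, and let $c(x)>0$ and $\theta\in(0,1]$.*

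*(i) Suppose that $\bar A(x)$ has constant rank near $x^*$. There are $\epsilon,C>0$ such that $\|x-x^*\|+\mu\|w\|+\mu\le\epsilon$ implies*

$$\|x+\theta p-x(\mu_+)\|\le C\mu(\|w\|+1)\,\|x-x(\mu_+)\|.$$

*(ii) Suppose that $c$ is real analytic near $x^*$. Then (4) holds, uniformly in $\theta$, as $(x,\lambda,\mu)\to(x^*,\lambda^*,0)$.*

*Proof.* (i) Here $\sigma=0$, so by (24) it suffices to prove $\omega=O(\|r\|+\mu)$. Put $\eta=\|x\|+\|r\|+\mu$. Taking the inner product of $r$ with the MFCQ vector $y^*$ shows that $\lambda$ is bounded. Hence $g=\bar A(0)\lambda_{\mathcal B}+O(\eta)$.

By the constant rank theorem, $\bar c$ maps a neighborhood of $0$ into a $C^2$ submanifold whose tangent space at $0$ is the range of $\bar A(0)^T$. So there is a $u\in U$ with

$$\bar c(x)=\bar A(0)^Tu+O(\|\bar c\|^2),\qquad u=O(\|\bar c\|).$$

It follows that

$$(\lambda_{\mathcal B}^*)^T\bar c=g^Tu+O(\|\bar c\|^2)=\lambda_{\mathcal B}^T\bar c+O(\eta\|\bar c\|)=|\mathcal B|\mu+O(\eta\|\bar c\|).$$

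As $\lambda^*_{\mathcal B}$ and $\bar c$ are positive, $\bar c=O(\mu)$. Then $y=u/\mu$ is bounded, $a_i^Ty=1/\lambda_i+O(\mu)$ on $\mathcal B$, and $\nabla\psi(y)=O(\eta)$. As in Lemma 2.4, we conclude that $\lambda-\lambda^*=O(\eta)$.

It remains to bound $x$. By constancy of the rank, the projection $\Pi(x)$ onto $\ker\bar A(x)^T$ equals $\Pi_V+O(\|x\|)$. Therefore

$$\Pi(x)r=\Pi(x)\big(g-\bar A(x)\lambda^*_{\mathcal B}\big)+O(\mu)=\Pi_VW^*x+O(\|x\|^2+\mu).$$

Also, $\bar c=O(\mu)$ gives $\Pi_Ux=O(\|x\|^2+\mu)$. Since $W^*$ is positive definite on $V$, these relations yield $x=O(\|r\|+\mu+\|x\|^2)$. For small $x$, the last term can be absorbed.

(ii) We use the curve selection lemma [7]: a point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for all small positive parameter values.

Suppose that $\|d-s\|>\epsilon\|s\|$ for some $\epsilon>0$ along a sequence with $\omega\to0$. By (24), $\sigma\|s\|/\mu$ stays away from zero. For $i\in\mathcal B$ we have $\mu=\lambda_ic_i(x)=O(\|x\|)$, so $s=O(\|x\|)$. Hence $\mu=O(\|x\|^2)$ and $s=-x+O(\|x\|^2)$. Eventually, for some constant $C_0$,

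$$0<\mu\le C_0\|x\|^2,\qquad\|x+d\|^2\ge\tfrac14\epsilon^2\|x\|^2. \tag{26}$$

Consider the set of tuples $(x,\lambda,\mu,\theta,d)$, with $x$ near $0$, that satisfy (26) and

$$c(x)>0,\quad\lambda_ic_i(x)=\mu,\quad0<\theta\le1,\quad(\mu W+A\Lambda^2A^T)d=-\mu(g-\theta A\lambda).$$

This set is semianalytic. By (7) and (22), $d$ is bounded along our sequence, so the closure of the set contains a point with $(x,\lambda,\mu)=(0,\lambda^*,0)$. Select an analytic arc from this point, with parameter $\tau$. Along it $\omega\to0$, so Lemma 3.1 applies, and $s=-x+O(\|x\|^2)$ by (26).

Let $j$ and $l$ be the orders to which $x$ and $\mu$ vanish at $\tau=0$. Put $u=(\tau/j)\,dx/d\tau$, so that $u=x+o(\|x\|)$. Differentiating $c_i(x)=\mu/\lambda_i$ gives

$$\nabla c_i(x)^Tu=(l/j)\,\mu/\lambda_i^*+o(\mu),\qquad i\in\mathcal B.$$

Define $\tilde s=-u+(l/j-1+\theta)\mu y^*$. Then $\tilde s-s=o(\|x\|)$ and, by (13),

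$$\nabla c_i(x)^T\tilde s=(\theta-1)\mu/\lambda_i^*+o(\mu)=c_i(x+s)-c_i(x)+o(\mu),\qquad i\in\mathcal B.$$

In other words, $\rho_{\mathcal B}=\bar A^T(\tilde s-s)+o(\mu)$. By (22) and (23),

$$d-s=O(\|\tilde s-s\|)+o(\mu+\sigma)+o(\|s\|)=o(\|x\|).$$

Thus $x+d=o(\|x\|)$ along the arc, which contradicts (26). ∎

Some centrality is necessary even if only the direction of $p$ matters. For long steps from points that approach $x^*$ nontangentially, the condition $\delta\to0$ is exactly what is needed.

**Theorem 3.5** *Let the path be regular of type I. Consider a strictly feasible sequence $x\to x^*$ with $c_i(x)/\|x-x^*\|$ bounded away from zero for all $i$. Set $\mu=g^T(x-x^*)/|\mathcal B|$, let $\theta\to0$, and suppose that $K$ is nonsingular. Then the angle between $p$ and $x(\mu_+)-x$ tends to zero if and only if $\delta\to0$.*

*Proof.* Since $g^Tx=(\lambda^*)^Tc(x)+O(\|x\|^2)$, eventually $\mu>0$ and $\mu=\Theta(\|x\|)$. Sufficiency follows from Theorem 3.2.

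For necessity, take any subsequence with $x/\mu\to u$. Then $a_i^Tu>0$ on $\mathcal B$, and

$$s/\mu\to-u,\qquad Kd\to-g,\qquad\mu K\to H:=\sum_{i\in\mathcal B}\frac{a_ia_i^T}{(a_i^Tu)^2}.$$

If the angle tends to zero, then $\mu Kd/\|d\|\to-Hu/\|u\|\ne0$, so $g$ is a multiple of $Hu$. Because $g^Tu=|\mathcal B|=u^THu$, we get $g=Hu=\sum_{\mathcal B}a_i/a_i^Tu$. This says that $\nabla\psi(\Pi_Uu)=0$, so $\Pi_Uu=y^*$. Hence $T_t^{-1}x\to y^*$ and $\delta\to0$. ∎

We turn finally to feasibility of the step. For type I, with $\delta$ and $\mu$ small, we claim that

$$c_i(x+\alpha d)=\frac{\mu}{\lambda_i^*}\big[1-\alpha(1-\theta)+O(\delta+\mu)\big],\qquad i\in\mathcal B,\quad\alpha\in[0,1]. \tag{27}$$

When $x=x(\mu)$, we have $s=O(\mu)$ and $d=s+O(\mu^2)$, so (27) follows from (13) by linear interpolation. For general $x$, formula (16) shows that $T_t^{-1}(x+\alpha d)$ differs by $O(\delta)$ from its value for $x=x(\mu)$. Since the $\gamma_i(\cdot,t)$ are uniformly Lipschitz on bounded sets, the claim follows. Thus a fraction $1-O(\delta+\mu)$ of the step is feasible, however small $\theta$ is.

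This long-step property does not extend to type II. There (18) gives

$$g^T(x+\beta d)=\mu\big[(2\sqrt\theta-1)\,g^Ty^*+O(\delta+t)\big],$$

and $g^Ty^*>0$ by (17). If $x^*$ is a local minimizer and $\theta<1/4$ is fixed, the point $x+\beta d$ is therefore infeasible for small $\delta$ and $\mu$, although it approximates $x(\mu_+)$ well. Monteiro and Wright [8] found a related obstruction for primal-dual steps on degenerate complementarity problems.

## 4 Discussion

The two benefits of a linear objective identified in [5] have different scopes. Accuracy of the Newton direction, in the sense of Theorem 3.2, holds on every regular path. The long feasible step holds on paths of type I, which by Theorem 2.5 include those arising under MFCQ, strict complementarity, and second-order sufficiency for all multipliers.

For type I, the error bound also gives a convergence rate. The argument for (27) shows that $T_t^{-1}(d-s)=O(\delta+\mu)$. So the value of $\delta$ at $x+d$, measured for $\mu_+$, is $O((\delta+\mu)/\theta)$. When this is small, one full Newton step squares it up to a constant, by (18) with $\theta=1$.

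If $\delta\le\mu$ and $\mu_+=\mu^a$ with fixed $a\in(1,4/3)$, the new distance is $O(\mu^{4-2a})$, which is at most $\mu_+$ for small $\mu$. Two primal Newton steps per reduction therefore sustain order $a$ locally, without linear independence. Two-step superlinear schemes for nondegenerate problems are due to Benchakroun, Dussault, and Mansouri [1]; see also [12].

The conditions $\delta\to0$ and $\|w\|=o(\mu^{-1})$ cannot be replaced by small fixed tolerances. For any path of type I with $q\ge2$, take $x=\mu y$, where $y\in U$ is close to $y^*$, $y\ne y^*$, and $g^Ty=|\mathcal B|$. Then $\delta$ and $\mu\|w\|$ have positive limits that can be made as small as we like. By Theorem 3.5, the direction is not asymptotically exact as $\mu,\theta\to0$. We close by testing the remaining hypotheses.

- **Example:** In cases (a)–(d) below, we minimize $x_1$ over $\mathbb R^3$ subject to $\hat c(u,x_2)\ge0$, where $u=x_1-\frac12x_3^2$. Then $P=\hat P(u,x_2)+\frac12x_3^2$, where $\hat P$ is the barrier function for minimizing $u$ subject to $\hat c\ge0$. The path has $x_3=0$. All our test points satisfy $\partial\hat P/\partial u=0$. At such points the chain rule gives

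$$d_3=-x_3,\qquad(d_1-x_3d_3,\ d_2)=\hat d,$$

where $\hat d$ is the step (7) for $\hat P$.

**(a) Theorem 3.4 has no analogue for type II.** Take $\hat c=(u-\frac12x_2^2,\ x_2)$, as in (5). Put $(u,x_2)$ on its path and $x_3=\epsilon t$ with $\epsilon>0$. The active gradients are independent, $\lambda=\lambda(\mu)$, and $\|w\|=\epsilon\mu^{-1/2}$. For fixed $\theta<1$,

$$d/t\to-\big(0,\tfrac12(1-\theta),\epsilon\big),\qquad s/t\to-\big(0,1-\sqrt\theta,\epsilon\big),$$

and these vectors are not parallel.

**(b) Without constant rank, the Euclidean tolerance $o(\mu^{-1/2})$ is sharp for type I.** Take $\hat c=(u,\ u-\frac12x_2^2)$, which satisfies (S) and strict complementarity. For $\ell\in(0,\frac12)$, set

$$\epsilon=\Big(\frac2\ell-\frac2{1-\ell}\Big)^{1/2},\qquad u=\mu/\ell,\qquad x_2=x_3=\epsilon t.$$

Then $\lambda=(\ell,1-\ell)$ and $\|w\|\le\sqrt2\,\epsilon\mu^{-1/2}$, where $\epsilon\to0$ as $\ell\to\frac12$. Solving the $2\times2$ system for $\hat d$ gives, as $\mu,\theta\to0$,

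$$d/t\to-\epsilon\Big(0,\frac{1-\ell}{1-2\ell^2},1\Big),\qquad s/t\to-\epsilon(0,1,1).$$

These are not parallel, since $1-\ell<1-2\ell^2$.

**(c) Theorem 3.4(ii) fails for $C^\infty$ constraints.** Take $\hat c_1=u-\frac12x_2^2$ and $\hat c_2=\hat c_1+e^{-1/x_2^2}\sin(1/x_2)$, extended smoothly at $x_2=0$. Again (S) and strict complementarity hold. At $x_2=x_3=1/(k\pi)$ and $\hat c_1=2\mu$, we have $\lambda=\lambda^*=(\frac12,\frac12)$. The two constraint gradients are independent there, so $\hat d\to0$ as $\mu\to0$ with the integer $k$ fixed. If $\mu$ decreases fast enough as $k\to\infty$, then

$$d/x_3\to-(0,0,1),\qquad s/x_3\to-(0,1,1).$$

**(d) Condition (R1) cannot be omitted.** Take $\hat c=(u^2-x_2^3,\ x_2,\ u)$. With $v=x_2^3/u^2$,

$$\hat P=u-\tfrac{11}3\mu\ln u-\mu\ln(1-v)-\tfrac13\mu\ln v,$$

so the path is $u=11\mu/3$, $x_2=(u^2/4)^{1/3}$. In the variables $(u/\mu,\ x_2/\mu^{2/3})$, the function $\hat P/\mu$ has a fixed positive definite Hessian along the path. Hence (R2) holds, while $\lambda_1\to\infty$. Put $(u,x_2)$ on the path and $x_3=x_2$. Then $\delta^2=O(\mu^{1/3})$, but for fixed $\theta<1$ the limits

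$$d/x_3\to-\big(0,\tfrac23(1-\theta),1\big),\qquad s/x_3\to-\big(0,1-\theta^{2/3},1\big)$$

are not parallel.

**(e) Condition (R2) cannot be omitted.** Minimize $x_1$ subject to $c_1=x_1-\frac14(x_2^2+x_3^2)^2\ge0$ and $c_2=1+x_2\ge0$. The path is given by $c_1=\mu$, $x_2^3(1+x_2)=\mu$, $x_3=0$. It satisfies (R1), and its Hessians are positive definite, though not uniformly. At the point with $c_1=\mu$, $x_2=0$, $x_3=\mu^{1/3}$, we have $\delta^2=O(\mu^{1/3})$. Using $c_1$ as the first coordinate, as above, we find

$$d/x_3\to\big(0,\theta,-\tfrac13\big),\qquad s/x_3\to\big(0,\theta^{1/3},-1\big).$$

For $\theta=1/8$, these vectors are not parallel.
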